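# Stationary Points of Lifted Dense CRFs: Optimal Label Counts With and Without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Frank-Wolfe, which includes mean field, finds stationary points of a relaxed conditional random field (CRF) energy, but its known energy guarantee concerns global minima. We determine how accurate *all* stationary points can be made by running the algorithm on the same graph with $q$ auxiliary labels and freely designed potentials. We consider nonnegative edge weights and the linear compatibility on a fixed number $d$ of ordered labels, which for $d=2$ covers all binary submodular pairwise energies. Rounding is required to treat nodes in the same state alike. Without regularization, the optimal worst-case normalized energy error is $\Theta(q^{-1/(2d-2)})$. With an arbitrary convex regularizer at each node, it is $\Theta(1/q)$. Mean field attains $O(q^{-1/(d-1)}\log q)$, so it asymptotically beats every unregularized design and is optimal up to a logarithm for $d=2$.

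## 1 Introduction

Dense CRFs [10] are practical because all pairwise messages can be computed by filtering, at the cost of one filter pass per label. Lê-Huu and Alahari [12] placed mean field and several other solvers built on this operation in one family, *regularized Frank-Wolfe*. They proved convergence rates to stationarity and bounded the energy obtained by rounding a global minimum. They left the quality of stationary points open, and asked for guarantees on particular classes of energies.

Stationary points can be poor even for submodular energies. In a strongly attractive binary model, a constant labeling stays stationary when every unary potential weakly prefers the other label. A possible remedy is to keep the graph and the algorithm, but give each node $q$ auxiliary labels with new potentials. We call this a *lifting* (§3). Since an iteration then costs $q$ filter passes, we ask how much accuracy $q$ labels can guarantee.

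We answer this question for the linear compatibility on $d$ ordered labels, with arbitrary nonnegative weights and with rounding that depends on a node only through its lifted state. Our first contribution consists of two lower bounds (§4.2). For fixed $d$, every unregularized lifting has a stationary point with normalized error $\Omega(q^{-1/(2d-2)})$. Every lifting, whatever its convex regularizer, has one with error $\Omega(1/q)$. Both bounds apply to all choices of potentials, including learned ones. To our knowledge, no lower bound of this kind was known.

Our second contribution is a matching construction for each bound, together with guarantees for mean field and, when $d=2$, for the Euclidean regularizer (§3.3, §4.1). For graph cuts, error $\varepsilon$ thus takes $\Theta(\varepsilon^{-2})$ labels without regularization and $\Theta(\varepsilon^{-1})$ with it. For general $d$, the first count becomes $\Theta(\varepsilon^{-(2d-2)})$, while the second remains $\Theta(\varepsilon^{-1})$. Regularization was motivated in [12] by the need for nonzero gradients. These results show that it also improves the best achievable energy guarantee.

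## 2 Background

### 2.1 Submodular CRFs with ordered labels

Let $d\ge2$ and $D=d-1$. We consider energies
$$\sum_i\theta_i(\ell_i)+\sum_{i<j}w_{ij}|\ell_i-\ell_j|,\qquad \ell_i\in\{0,\dots,D\},$$
on $n$ nodes, with $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$. For $d=2$, every submodular pairwise energy has this form. A graph cut minimizes such energies exactly [6], but on a dense graph it involves quadratically many edges.

Encode label $\ell$ by the vector in $\{0,1\}^D$ whose first $\ell$ entries are one and whose other entries are zero. Let $Z$ be the set of these $d$ vectors, and let
$$K=\operatorname{conv}Z=\{p:1\ge p_1\ge\dots\ge p_D\ge0\}.$$
Up to a constant, the energy is
$$e(z)=\sum_i m_i\langle h_i,z_i\rangle+\sum_{i<j}w_{ij}\|z_i-z_j\|_1,\qquad z\in Z^n.\tag{1}$$
Here the *masses* $m_i>0$ are large enough that $\sum_jw_{ij}\le m_i$ and the *fields* $h_i$ lie in $[-1,1]^D$. An *instance* is any such triple $(m,h,w)$. Write $M=\sum_im_i$ and $e^*=\min_{Z^n}e$. For a normalized kernel and unary differences of size at most one, we can take $m_i=1$.

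Formula (1) also defines a convex function on $K^n$. *Threshold rounding* of $p\in K^n$ draws one uniform $U\in[0,1)$ and sets $z_{il}=\mathbf 1[p_{il}>U]$. It returns $z\in Z^n$ with $\mathbb E\,e(z)=e(p)$.

### 2.2 Regularized Frank-Wolfe

To minimize $E+g$, with $E$ quadratic and $g$ convex, the algorithm of [12] iterates
$$\hat x^k\in\operatorname*{argmin}_v\{\langle\nabla E(x^k),v\rangle+g(v)\},\qquad x^{k+1}=x^k+\alpha_k(\hat x^k-x^k).$$
The simplex constraints are part of $g$. Progress is measured by the gap
$$S(x)=\max_v\{\langle\nabla E(x),x-v\rangle+g(x)-g(v)\},$$
and $x$ is *stationary* if $S(x)=0$. Vanilla Frank-Wolfe uses no regularizer. Mean field uses the negative entropy.

## 3 Lifted CRFs

### 3.1 Enlarging the label set

Let $\Delta_q$ be the probability simplex in $\mathbb R^q$. A *$q$-label lifting* $\mathcal L=(a,\mu,r)$ consists of:

- a continuous unary map $a:[-1,1]^D\to\mathbb R^q$;
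- a symmetric compatibility matrix $\mu\in\mathbb R^{q\times q}$;
- a proper closed convex regularizer $r$ with domain contained in $\Delta_q$.

The lifting is *unregularized* if $r=0$ on all of $\Delta_q$. It is chosen independently of the instance, and regularized Frank-Wolfe is applied to
$$F(x)=\sum_im_i\big(\langle a(h_i),x_i\rangle+r(x_i)\big)+\sum_{i<j}w_{ij}\,x_i^\top\mu x_j.$$
The pairwise potentials keep the product form that filtering needs. Define the messages and the best responses by
$$y_i=\frac1{m_i}\sum_jw_{ij}x_j,\qquad R(y,h)=\operatorname*{argmin}_v\{\langle a(h)+\mu y,v\rangle+r(v)\}.$$
Then $x$ is stationary exactly when $x_i\in R(y_i,h_i)$ for every $i$.

Modifying an objective to improve its local optima is the idea of non-oblivious local search [8]. Enlarging the state space for this purpose is familiar from low-rank semidefinite programming, where local optima approach the SDP value as the rank grows [15].

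### 3.2 The error of a lifting

Call $z\in Z^n$ a *rounding* of $x$ if $z_i=z_j$ whenever $x_i=x_j$. Define
$$\operatorname{err}(x)=\frac{\min\{e(z):z\text{ is a rounding of }x\}-e^*}{M}.$$
Let $\operatorname{err}(\mathcal L)$ be the supremum of $\operatorname{err}(x)$ over all instances and all their stationary points.

A lower bound on this quantity applies to nearest rounding, and even to a decoder $x_i\mapsto z_i$ optimized for the instance. It also applies to randomized schemes in which the law of $z_i$ depends on $i$ only through $x_i$. Indeed, $\mathbb E\,e(z)\ge e(\mathbb Ez)$, and thresholding $\mathbb Ez$ gives roundings of $x$. Our upper bounds only use threshold rounding of a fixed linear function of each $x_i$.

### 3.3 Particular instantiations

Each of our liftings uses an even approximation $\psi$ of the absolute value. Write $\Psi(s)=\sum_{l=1}^D\psi(s_l)$. In the first three liftings the labels are points $s\in K$, and $\mu_{st}=\Psi(s-t)$.

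**Vanilla lifting.** The labels are the averages of $N$ elements of $Z$, with repetition allowed. There are at most $(N+1)^D$ of them. Take $a_s(h)=\langle h,s\rangle$, no regularizer, and $\psi(t)=\sqrt{t^2+1/N}$.

**Euclidean lifting.** For $d=2$, take $q$ equally spaced labels from $0$ to $1$. Set $a_s(h)=hs$, $\psi(t)=|t|$, and $r(v)=\frac\lambda2\|v\|_2^2$ with $\lambda=q^{-1/3}$.

**Entropic lifting.** The map $s_l=t_1\cdots t_l$ sends $[0,1]^D$ onto $K$ and has Jacobian $\prod_lt_l^{D-l}$. Transporting the product $N$-point Gauss–Legendre rule by this map gives $N^D$ labels $s\in K$ with quadrature weights $\omega_s>0$. With $\lambda=(D+3)(\log N)/N$, set
$$a_s(h)=\langle h,s\rangle-\lambda\log\omega_s,\qquad\psi(t)=\sqrt{t^2+\lambda^2},\qquad r(v)=\lambda\sum_sv_s\log v_s.$$
Dividing $F$ by $\lambda$ gives an ordinary mean-field objective.

**Moment lifting.** Let $k$ be odd and let $T_k$ be the Chebyshev polynomial of degree $k$. Define an even polynomial $\psi$ of degree $2k$ by
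$$\psi(0)=\psi'(0)=0,\qquad\psi''(t)\propto(T_k(t)/t)^2,\qquad\psi'(1)=1.$$
There are $q=D(2k+1)$ labels $(l,j)$, with $1\le l\le D$ and $0\le j\le2k$. Define $\phi:K\to\Delta_q$ by
$$\phi_{l,j}(s)=\frac1D\binom{2k}{j}s_l^j(1-s_l)^{2k-j}.$$
Bernstein polynomials form a basis, so there are a linear map $a$ and a symmetric matrix $\mu$ with
$$\langle a(h),\phi(s)\rangle=\langle h,s\rangle,\qquad\phi(s)^\top\mu\,\phi(t)=\Psi(s-t).$$
Set $\lambda=1/k$, and let $r$ be the convex conjugate of
$$\Lambda(c)=\lambda\log\int_K\exp(\langle c,\phi(s)\rangle/\lambda)\,ds.$$
The function $\Lambda$ is smooth and convex, with $\nabla\Lambda\in\Delta_q$ and $\nabla^2\Lambda\preceq I/\lambda$. Hence $r$ is $\lambda$-strongly convex with domain in $\Delta_q$, and the best response is smooth.

In this last lifting, a finite vector represents a continuous label. The same idea underlies sublabel-accurate and moment relaxations [16, 4], which construct convex programs instead of bilinear CRF energies.

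## 4 Theoretical analysis

### 4.1 Upper bounds

Several guarantees are known in neighboring settings. Koehler [9] showed that suitably initialized mean field reaches a global optimum of its own objective on ferromagnetic Ising models whose fields have a common sign. Lacker et al. [11] proved uniqueness of the mean-field fixed point for strongly log-concave models on continuous state spaces, which motivates our use of a convex $\psi$. For dense Potts CRFs, Desmaison et al. [5] and Ajanthan et al. [1] optimize the LP relaxation directly. The latter quantize scores into levels with one filter per level, which is the closest algorithmic precedent for our liftings. Our bounds concern every stationary point, allow fields of either sign, and quantify the number of labels.

All four bounds follow from one lemma. As is standard in local search, it sums inequalities that express that no node gains by moving toward an optimal solution. The proofs are in Appendix A.

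**Lemma 1.** *Let $\chi:[-1,1]\to[-1,1]$ be odd, with $t\chi(t)\ge|t|-\eta$, and apply it coordinatewise. For independent random points $\xi_i\in K$, put*
$$f_i(s)=h_i+\frac1{m_i}\sum_jw_{ij}\,\mathbb E\,\chi(s-\xi_j).$$
*If $\mathbb E\langle f_i(\xi_i),\xi_i-b\rangle\le\rho$ for all $i$ and all $b\in Z$, then*
$$e(\mathbb E\xi)\le e^*+M(\rho+D\eta/2).$$

**Theorem 1.** *Fix $d\ge2$. With the largest parameters that use at most $q$ labels, the liftings of §3.3 satisfy the following bounds as $q\to\infty$.*

| Lifting | Range | $\operatorname{err}(\mathcal L)$ |
|---|---|---|
| Vanilla | $d\ge2$ | $O(q^{-1/(2D)})$ |
| Euclidean | $d=2$ | $O(q^{-2/3})$ |
| Entropic | $d\ge2$ | $O(q^{-1/D}\log q)$ |
| Moment | $d\ge2$, every $q\ge3D$ | at most $21D^2/q$ |

*Threshold rounding attains each bound in expectation at every stationary point. The implicit constants depend only on $d$.*

### 4.2 Lower bounds

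Existing lower bounds for graph neural networks constrain depth and width jointly, by counting communicated bits [14]. They do not limit fixed points with exact real messages and unlimited iterations. Graph covers [3, 17] do limit such fixed points, but an exact cover cannot lower the normalized minimum of (1), since averaging over fibers and thresholding never increases it. The following two theorems overcome these obstacles in different ways. They are proved in Appendices B and C.

**Theorem 2.** *For every $d\ge2$ and every unregularized $q$-label lifting, some instance has a stationary point $x$ with*
$$\operatorname{err}(x)\ge\frac{q^{-1/(2D)}}{5000\,d^2}.$$
*Every $x_i$ is one-hot, and no change at a single node lowers the lifted energy.*

The exponent comes from two pigeonhole steps. For any decoder, some cube of side about $\eta$ in $K$ contains only $O(q\eta^D)$ decoded labels. If the lifting is accurate, these labels must be best responses on a constant volume of fields. One of them then stays optimal while the field changes by $\Omega((q\eta^D)^{-1/D})$. Balancing this insensitivity against $\eta$ gives $q^{-1/(2D)}$.

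For $d=2$, the same rate governs the estimation of a coin's bias by a $q$-state automaton [13]. That result suggested the exponent and the moves in Appendix A.2, but our lower bound does not use it.

**Theorem 3.** *For every $d\ge2$ and every $q$-label lifting, some instance with $8q+2$ nodes has a stationary point $x$ with*
$$\operatorname{err}(x)\ge\frac1{84q}.$$

The proof splits each node in two, and then redistributes edge weights along linear dependencies among the states. This lowers the minimum energy while leaving every message unchanged. The dependencies are controlled by the trace of a projector, in the spirit of rank bounds for perturbed identity matrices [2]. The energy $F$ plays no role in the argument, so the theorem also holds for the fixed points of any continuous rule $(y_i,h_i)\mapsto x_i\in\Delta_q$.

**Corollary 1.** *For fixed $d\ge2$, the infimum of $\operatorname{err}(\mathcal L)$ over liftings with at most $q$ labels is $\Theta(1/q)$. Over unregularized liftings it is $\Theta(q^{-1/(2d-2)})$.*

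The explicit constants also give a separation that is exponential in $d$. Error $10^{-4}d^{-2}$ needs at least $4^{d-1}$ labels without regularization, whereas the moment lifting needs $O(d^4)$.

**Unit masses and Gaussian weights.** Both lower bounds persist with unit masses if an arbitrarily small stationarity gap is allowed. Replace node $i$ by $n_i=\lceil Lm_i\rceil$ copies of unit mass, and join copies of $i$ and $j$ with weight $Lw_{ij}/(n_in_j)$. As $L\to\infty$, the messages and normalized energies converge to the original ones. Thus $S(x)/n\to0$, and the error bound holds up to $o(1)$.

A further arbitrarily small perturbation makes all off-diagonal weights positive. For large $C$, the numbers $C-\log w_{ij}$ are the squared distances between the vertices of a nearly regular simplex. The weights then form a Gaussian kernel, provided its amplitude and feature dimension are unrestricted.

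## 5 Discussion & conclusion

**Why does regularization help?** An unregularized best response is piecewise constant. Its labels must record both the decoded value and the small force that the node passes to its neighbors. A regularized response can pass on this force continuously, and the remaining obstruction is the dimension of the messages. The piecewise constancy that prevents learning in [12] therefore also limits inference.

**How good are the standard regularizers?** For $d=2$, entropy is optimal up to a factor $\log q$. We do not know whether this factor is necessary. The optimal exponents for the Euclidean regularizer, and for entropy when $d\ge3$, also remain open.

**Limitations.** The results are worst-case statements about all stationary points. The point in Theorem 3 need not be a local minimum, and neither bad point need be reached from a particular initialization. The lower bounds do not cover further optimization after decoding, such as block coordinate descent rounding, or Gaussian kernels in a fixed feature dimension. We count filter passes, and the moment lifting additionally needs an integration at each node. Potts models with $d\ge3$ are outside our setting.

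## References

[1] T. Ajanthan, A. Desmaison, R. Bunel, M. Salzmann, P. H. S. Torr, and M. P. Kumar. Efficient linear programming for dense CRFs. *CVPR*, 2017.

[2] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

[3] D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

[4] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, and D. Cremers. Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields. *SIAM Journal on Imaging Sciences*, 2022.

[5] A. Desmaison, R. Bunel, P. Kohli, P. H. S. Torr, and M. P. Kumar. Efficient continuous relaxations for dense CRF. *ECCV*, 2016.

[6] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE TPAMI*, 2003.

[7] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 1941.

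[8] S. Khanna, R. Motwani, M. Sudan, and U. Vazirani. On syntactic versus computational views of approximability. *SIAM Journal on Computing*, 1998.

[9] F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. *NeurIPS*, 2019.

[10] P. Krähenbühl and V. Koltun. Efficient inference in fully connected CRFs with Gaussian edge potentials. *NeurIPS*, 2011.

[11] D. Lacker, S. Mukherjee, and L. C. Yeung. Mean field approximations via log-concavity. arXiv:2206.01260, 2022.

[12] Đ.Khuê Lê-Huu and K. Alahari. Regularized Frank-Wolfe for dense CRFs: generalizing mean field and beyond. *NeurIPS*, 2021.

[13] F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 1986.

[14] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[15] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

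[16] T. Möllenhoff, E. Laude, M. Moeller, J. Lellmann, and D. Cremers. Sublabel-accurate relaxation of nonconvex energies. *CVPR*, 2016.

[17] N. Ruozzi and S. Tatikonda. Message-passing algorithms: reparameterizations and splittings. *IEEE Transactions on Information Theory*, 2013.

[18] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

# Appendices

## A Proofs of the upper bounds

### A.1 Proof of Lemma 1

Let $z^*$ be optimal and put $p_i=\mathbb E\xi_i$. Take $b=z_i^*$ at node $i$, multiply by $m_i$, and sum. Since $\chi$ is odd,
$$\sum_im_i\langle h_i,p_i-z_i^*\rangle+\sum_{i<j}w_{ij}\,\mathbb E\big\langle\chi(\xi_i-\xi_j),(\xi_i-\xi_j)-(z_i^*-z_j^*)\big\rangle\le M\rho.$$
By the assumptions on $\chi$ and Jensen's inequality, each expectation is at least
$$\|p_i-p_j\|_1-D\eta-\|z_i^*-z_j^*\|_1.$$
The claim follows from $\sum_{i<j}w_{ij}\le M/2$. ∎

We now prove Theorem 1. Fix a stationary $x$. In the first three liftings, let the $\xi_i$ be independent labels with laws $x_i$. Entry $s$ of $a(h_i)+\mu y_i$ is then
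$$V_i(s)=\langle h_i,s\rangle+\frac1{m_i}\sum_jw_{ij}\,\mathbb E\,\Psi(s-\xi_j),\tag{2}$$
with the additional term $-\lambda\log\omega_s$ in the entropic case.

For smooth $\psi$ we take $\chi=\psi'$, so that $f_i=\nabla V_i$. The function $\psi(t)=\sqrt{t^2+\eta^2}$ satisfies the hypothesis of Lemma 1, because $|\psi'|\le1$ and
$$t\psi'(t)=\psi(t)-\eta^2/\psi(t)\ge|t|-\eta.$$
It remains to bound $\rho$. We fix $b\in Z$ and drop the node index.

### A.2 Vanilla lifting

Here $\eta=N^{-1/2}$ and $\nabla^2V\preceq I/\eta$. Every label $s$ in the support of $\xi$ minimizes $V$ over the labels. Write $s=\frac1N\sum_{k=1}^Nz^k$ with $z^k\in Z$. Each point $s+(b-z^k)/N$ is also a label, so
$$0\le\frac{\langle\nabla V(s),b-z^k\rangle}{N}+\frac D{2\eta N^2}.$$
Averaging over $k$ gives $\langle\nabla V(s),s-b\rangle\le D/(2\eta N)$. Lemma 1 bounds the error by $D/\sqrt N$, and $N\ge\lfloor q^{1/D}\rfloor-1$. ∎

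### A.3 Moment lifting

**Lemma 2.** *If $V$ is smooth on $K$, $b\in K$ and $\lambda>0$, then*
$$\int_K\big(\langle\nabla V(s),s-b\rangle-\lambda D\big)e^{-V(s)/\lambda}\,ds\le0.$$

*Proof.* The integrand is $-\lambda$ times the divergence of $(s-b)e^{-V(s)/\lambda}$. This field has nonnegative outward flux, because $K$ is convex and contains $b$. ∎

Put $c_i=a(h_i)+\mu y_i$. Stationarity gives $x_i=\nabla\Lambda(-c_i)=\mathbb E\phi(\xi_i)$, where $\xi_i$ has density proportional to $e^{-\langle c_i,\phi(s)\rangle/\lambda}$ on $K$. Take these variables independent. By the choice of $a$ and $\mu$, the function $\langle c_i,\phi(s)\rangle$ equals (2). Lemma 2 therefore gives $\rho=\lambda D=D/k$. Moreover, $\mathbb E\xi_i$ is linear in $x_i$, since $s$ is linear in $\phi(s)$.

Next we bound $\eta$. The function $\psi'$ is odd and nondecreasing with $\psi'(1)=1$, so $|\psi'|\le1$ on $[-1,1]$. For odd $k$ we have $|T_k(\sin\theta)|=|\sin k\theta|$. Hence $|T_k(t)/t|\ge2k/\pi$ for $0<t\le\sin(\pi/2k)$. As $\sin(\pi/2k)\ge1/k$,
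$$\int_0^1(T_k(t)/t)^2\,dt\ge4k/\pi^2.$$
Using $|T_k|\le1$, we obtain $1-\psi'(t)\le\pi^2/(4kt)$ for $0<t\le1$. We can thus take $\eta=\pi^2/(4k)$, and Lemma 1 bounds the error by $3D/k$.

The largest admissible odd $k$ satisfies $q<D(2k+5)\le7Dk$. This gives the bound $21D^2/q$. ∎

### A.4 Entropic lifting

We use Bernstein's approximation theorem [18, Theorem 8.2]. Suppose a function is analytic and bounded by $B$ inside the ellipse with foci $0,1$ whose semiaxes sum to $\varrho/2$, where $\varrho>1$. Then on $[0,1]$ it is within $2B\varrho^{-j}/(\varrho-1)$ of a polynomial of degree at most $j$. The $N$-point Gauss rule has positive weights and is exact in degree $2N-1$. Its error on such a function is therefore at most
$$4B\varrho^{1-2N}/(\varrho-1).\tag{3}$$

Assume $N$ is large enough that $\lambda\le1$, and shift $V$ so that $\min_KV=0$. The law of $\xi$ is proportional to $\omega_se^{-V(s)/\lambda}$. Put
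$$G(s)=\big(\langle\nabla V(s),s-b\rangle-(D+1)\lambda\big)e^{-V(s)/\lambda}.$$
We show that $\sum_s\omega_sG(s)\le0$, which gives $\rho=(D+1)\lambda$.

Every partial derivative of $V$ is bounded by $2$. Thus $V\le2D\lambda$ on the copy of $K$ shrunk by the factor $\lambda$ toward a minimizer. By Lemma 2,
$$\int_KG\le-\lambda\int_Ke^{-V/\lambda}\le-\frac{e^{-2D}}{D!}\lambda^{D+1}.\tag{4}$$

On the strip $|\operatorname{Im}t|\le\lambda/2$, we have $\operatorname{Re}(t^2+\lambda^2)>0$ and $|t^2+\lambda^2|\ge|t|^2$. Hence $\psi$ is analytic there and $|\psi'|\le1$. The bound $|\partial_lV|\le2$ therefore extends to the product of these strips.

In the coordinates $t_1,\dots,t_D$, let one variable range over the ellipse with $\varrho=1+\lambda$, and keep the others in $[0,1]$. This ellipse lies within distance $\lambda/2$ of $[0,1]$. So $s(t)$ is coordinatewise within $\lambda/2$ of a point of $K$, and $\operatorname{Re}V(s(t))\ge-D\lambda$. Consequently, $G(s(t))$ times the Jacobian is analytic in that variable and bounded by a constant depending only on $D$.

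Applying (3) to one variable at a time gives
$$\Big|\sum_s\omega_sG(s)-\int_KG\Big|=O\big(\lambda^{-1}e^{-\lambda N}\big)=O(N^{-D-2}).$$
For $N$ beyond a threshold depending only on $D$, this is smaller than the margin in (4). Lemma 1, with $\eta=\lambda$, gives error $O(\lambda)=O(q^{-1/D}\log q)$. ∎

### A.5 Euclidean lifting

Let $\delta=1/(q-1)$, and take $\chi=\operatorname{sign}$ and $\eta=0$. The function $V$ is convex and $2$-Lipschitz on $\mathbb R$. By the formula for projection onto a simplex, there is a constant $c$ such that label $s$ has probability $\max\{u(s),0\}$, where $u=(c-V)/\lambda$. The support is thus a run of consecutive labels $s_0,\dots,s_1$. At every label,
$$f(s)=\frac{V(s+\delta)-V(s-\delta)}{2\delta}=\frac\lambda{2\delta}\big(u(s-\delta)-u(s+\delta)\big).$$
Summation by parts yields
$$\frac{2\delta}\lambda\mathbb E[f(\xi)(\xi-b)]=\delta\sum_{s_0\le s<s_1}u(s)u(s+\delta)+u(s_0)u(s_0-\delta)(s_0-b)-u(s_1)u(s_1+\delta)(s_1-b).$$

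Let $u^*$ be the largest label probability. The first term is at most $\delta u^*$. If $u(s_0-\delta)>0$, then $s_0=0$ and the second term is nonpositive. Otherwise $u(s_0-\delta)\le0<u(s_0)$, and these two values differ by at most $2\delta/\lambda$. The second term is then at most $(\delta/\lambda)^2$. The third term is symmetric. Hence
$$\mathbb E[f(\xi)(\xi-b)]\le\lambda u^*/2+\delta/\lambda.$$

For $k\le q/2$, summing the probabilities of $k$ consecutive labels starting at the mode gives $1\ge k(u^*-k\delta/\lambda)$. We can therefore take
$$\rho=\frac\lambda{2k}+\frac{k\delta}2+\frac\delta\lambda.$$
With $k=\lceil q^{1/3}\rceil$, this is $O(q^{-2/3})$. ∎

## B Proof of Theorem 2

Both lower bounds use Kakutani's theorem [7]: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

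Set
$$J=\lfloor8d\,q^{1/(2D)}\rfloor+1,\qquad\eta=\frac1{4DJ},\qquad\varepsilon=\frac\eta{128}.$$
Since $J\le9d\,q^{1/(2D)}$, the number $\varepsilon$ strictly exceeds the bound in the theorem.

### B.1 Reduction to a fixed random decoder

A *configuration* is an instance with $M=1$, together with lifted labels $s_i\in[q]$ whose one-hot encoding is stationary. The *loss* of a decoder $\zeta:[q]\to Z$ on it is $e((\zeta(s_i))_i)-e^*$. The error of the configuration is the smallest loss among the finitely many decoders.

Scaling $m$ and $w$ by a common factor preserves stationarity. Taking disjoint unions of scaled configurations shows that the set of loss vectors, indexed by decoders, is convex. It is also bounded. By the minimax theorem, applied to its closure, it suffices to prove the following statement:

> For every distribution of $\zeta$, some configuration has expected loss at least $\varepsilon$.

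Fix such a distribution and put $p_s=\mathbb E\zeta(s)\in K$.

### B.2 A region with few labels

The points of $K$ whose barycentric coordinates are all at least $1/(2d)$ form a translate of $K/2$. This set contains an axis-parallel cube of side $1/(2D)$. Divide the cube into $J^D$ cubes of side $2\eta$. One of them has a center $\tau$ such that
$$B=\{s:\|p_s-\tau\|_\infty<\eta\}\quad\text{satisfies}\quad|B|\le q/J^D.$$
Write $\tau=\sum_{b\in Z}\beta_bb$ in barycentric coordinates, so that $\beta_b\ge1/(2d)$. Put $v_s=p_s-\tau$.

For $\nu\in\Delta_q$, let $H_s(\nu)$ be the set of $h\in[-1,1]^D$ for which entry $s$ of $a(h)+\mu\nu$ is minimal. These compact sets cover $[-1,1]^D$, and each has a closed graph in $\nu$. Define
$$G_s(\nu)=\sum_{b\in Z}\beta_b\max_{h\in H_s(\nu)}\langle h,p_s-b\rangle,$$
with value $-\infty$ if $H_s(\nu)$ is empty. Each $G_s$ is upper semicontinuous and bounded above.

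For any $h,h'\in H_s(\nu)$, we have
$$G_s(\nu)\ge\Big\langle\frac{h+h'}2,v_s\Big\rangle+\frac{\|h-h'\|_\infty}{4d}.\tag{5}$$
To see this, restrict each maximum to $\{h,h'\}$ and write it as the average plus half the absolute difference. The averages sum to the first term. For each coordinate $l$, two elements $b,b'\in Z$ differ only in that coordinate, and
$$|\langle h-h',p_s-b\rangle|+|\langle h-h',p_s-b'\rangle|\ge|h_l-h'_l|.$$
This gives the second term.

### B.3 A costly response to every message

**Lemma 3.** *For every $\nu\in\Delta_q$ there is $\nu'\in\Delta_q$ such that*
$$\sum_{s:\nu'_s>0}\nu'_s\Big(G_s(\nu)+\frac12\|p_s-t\|_1\Big)\ge\varepsilon\qquad\text{for all }t\in\mathbb R^D.\tag{6}$$

*Proof.* Suppose first that some $s\in B$ has $h,h'\in H_s(\nu)$ with $\|h-h'\|_\infty\ge4d^2\eta$. Then (5) gives $G_s(\nu)\ge-D\eta+d\eta=\eta$, and the point mass at $s$ works.

Otherwise, the sets $H_s(\nu)$ with $s\in B$ have total volume at most
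$$|B|(4d^2\eta)^D\le q\Big(\frac{d^2}{DJ^2}\Big)^D<(64D)^{-D}.$$
A Euclidean ball of radius $1/128$ contains a cube of side $1/(64D)$. We conclude:

$(*)$ Every such ball whose center has norm at most $1/16$ meets $H_s(\nu)$ for some $s\notin B$.

Let $Q$ be the set of labels $s\notin B$ for which $H_s(\nu)$ contains a point of Euclidean norm at most $1/8$. Every label supplied by $(*)$ lies in $Q$, so $Q$ is nonempty. Also, $\|v_s\|_2\ge\eta$ for $s\in Q$. Let $c$ be the point of least norm in $\operatorname{conv}\{v_s/\|v_s\|_2:s\in Q\}$.

*Case $\|c\|_2\ge1/4$.* Minimality of $c$ gives $\langle c/\|c\|_2,v_s\rangle\ge\|v_s\|_2/4$ for every $s\in Q$. Apply $(*)$ with center $c/(16\|c\|_2)$. This yields $s\in Q$ and $h\in H_s(\nu)$ with
$$G_s(\nu)\ge\langle h,v_s\rangle\ge\Big(\frac1{64}-\frac1{128}\Big)\|v_s\|_2\ge\varepsilon.$$
Again a point mass works.

*Case $\|c\|_2<1/4$.* Write $c=\sum_{s\in Q}\gamma_sv_s/\|v_s\|_2$ as a convex combination, and take $\nu'_s\propto\gamma_s/\|v_s\|_2$. With expectations over $s\sim\nu'$, put $A=\mathbb E\|v_s\|_2\ge\eta$. Then $\mathbb Ev_s=Ac$. For every $u\in\mathbb R^D$,
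$$\mathbb E\|v_s-u\|_2\ge\max\{A-\|u\|_2,\ \|u\|_2-A/4\}\ge3A/8.$$
By (5), $G_s(\nu)\ge-\|v_s\|_2/8$ on $Q$. The left side of (6) is therefore at least $-A/8+3A/16=A/16\ge\varepsilon$. ∎

### B.4 The configuration

Map $\nu$ to the set of $\nu'$ satisfying (6). This set is convex, and it is nonempty by Lemma 3. The graph is closed because the $G_s$ are upper semicontinuous and bounded above. Hence some $\nu$ satisfies (6) with $\nu'=\nu$. In particular, $H_s(\nu)$ is nonempty whenever $\nu_s>0$. Averaging (6) over $t=p_{s'}$ with $s'\sim\nu$ gives
$$\sum_{s:\nu_s>0}\nu_sG_s(\nu)+\frac12\sum_{s,s'}\nu_s\nu_{s'}\|p_s-p_{s'}\|_1\ge\varepsilon.\tag{7}$$

For each $b\in Z$, build a complete bipartite instance. Every $s$ in the support of $\nu$ has one node on each side, with mass $\nu_s/2$, lifted label $s$, and field
$$h_s^b\in\operatorname*{argmax}_{h\in H_s(\nu)}\langle h,p_s-b\rangle.$$
Join left node $s$ to right node $s'$ with weight $\nu_s\nu_{s'}/2$. Every node receives the message $\nu$, so this is a configuration.

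Compare the decoded labeling with the constant labeling $b$. By Jensen's inequality, the expected loss is at least
$$\sum_s\nu_s\langle h_s^b,p_s-b\rangle+\frac12\sum_{s,s'}\nu_s\nu_{s'}\|p_s-p_{s'}\|_1.$$
The $\beta$-weighted average of these quantities is the left side of (7). One of the $d$ configurations therefore has expected loss at least $\varepsilon$. ∎

## C Proof of Theorem 3

Since $r$ is proper, closed and convex with bounded domain, $R$ has nonempty convex values and a closed graph. We use no other property of the lifting. We first treat $d=2$.

### C.1 A family of instances with nonnegative energy

The nodes are $0,1,\dots,4q$. Let $O$ be the set of the $2q$ odd nodes. Let $\mathcal C$ be the compact convex set of matrices $\Pi\in\mathbb R^{O\times O}$ whose trace is at least $q$ and whose rows have Euclidean norm at most one. Interpret rows $-1$ and $4q+1$ as zero.

For $i$ even and $j$ odd, define
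$$A_{ij}=\Pi_{i-1,j}-\Pi_{i+1,j},\qquad w_{ij}=w_{ji}=\frac{|A_{ij}|}{|i-j|}+\frac1{9q}.$$
All other weights are zero. For every node, set
$$m_i=\sum_jw_{ij},\qquad h_i=-\frac1{m_i}\sum_jw_{ij}\operatorname{sign}(i-j).$$
This is an instance, and it depends continuously on $\Pi$. Its energy is
$$e(z)=\sum_{i<j}w_{ij}\big(|z_j-z_i|-(z_j-z_i)\big)\ge0.\tag{8}$$

We need two estimates. In both, the sum runs over even $i$ and odd $j$. Summation by parts gives
$$\sum_{i,j}\operatorname{sign}(i-j)A_{ij}=2\operatorname{tr}\Pi\ge2q.\tag{9}$$
Each row of $\Pi$ occurs in two rows of $A$, and the sum of $t^{-2}$ over all odd integers is $\pi^2/4$. By Cauchy–Schwarz, $\sum_{i,j}|A_{ij}|/|i-j|\le2\pi q$. Hence
$$M\le2\Big(2\pi q+\frac{2q(2q+1)}{9q}\Big)\le14q.\tag{10}$$

### C.2 Choosing the instance and its stationary point together

On $\Delta_q^{4q+1}\times\mathcal C$, consider the correspondence
$$(x,\Pi)\mapsto\prod_iR(y_i,h_i)\times\Big\{\Pi'\in\mathcal C:\sum_{j\in O}\Pi'_{kj}x_j=0\text{ for all }k\in O\Big\},$$
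where $y_i$ and $h_i$ are computed in the instance defined by $\Pi$. Its graph is closed and its values are convex.

The values are also nonempty. The space $\{c\in\mathbb R^O:\sum_jc_jx_j=0\}$ has dimension at least $q$, so the orthogonal projector onto it belongs to the last factor.

Kakutani's theorem gives a fixed point $(x,\Pi)$. The point $x$ is stationary for the instance defined by $\Pi$, and every even $i$ satisfies
$$\sum_jA_{ij}x_j=0,\qquad\sum_jA_{ij}=0.\tag{11}$$
The second identity follows from the first by summing coordinates.

### C.3 Splitting the nodes

Put $\kappa=1/(12q)$ and $t_i=1/3+\kappa i\in[1/3,2/3]$. Replace node $i$ by two nodes $(i,1)$ and $(i,0)$, of masses $t_im_i$ and $(1-t_i)m_i$. Both receive the field $h_i$ and the state $x_i$.

For $i$ even and $j$ odd, let
$$t_{ij}=t_i-\kappa A_{ij}/w_{ij}.$$
Then $|t_{ij}-t_i|\le\kappa|i-j|=|t_i-t_j|\le1/3$. Thus $t_{ij}\in[0,1]$ and
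$$|t_{ij}-t_j|=\operatorname{sign}(i-j)(t_{ij}-t_j).\tag{12}$$
With $U$ uniform on $[0,1]$, join $(i,b)$ to $(j,b')$ with weight
$$w_{ij}\Pr\big(\mathbf 1[U<t_{ij}]=b,\ \mathbf 1[U<t_j]=b'\big).$$

*The messages are unchanged.* For odd $j$, the total weight from $(j,1)$ to the two copies of $i$ is $t_jw_{ij}$, and from $(j,0)$ it is $(1-t_j)w_{ij}$. For even $i$, the total weight from $(i,1)$ to the two copies of $j$ is $t_iw_{ij}-\kappa A_{ij}$, and from $(i,0)$ it is $(1-t_i)w_{ij}+\kappa A_{ij}$. By (11), the terms involving $A$ contribute neither to degrees nor to messages. So every new node has weighted degree equal to its mass, and receives the same message as its original. We have obtained an instance with $8q+2$ nodes and total mass $M$, in which the copied states are stationary.

*Every rounding has nonnegative energy.* A rounding gives the two copies of each node the same label. The total weight between the copies of $i$ and those of $j$ is $w_{ij}$, so its energy is given by (8).

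*The minimum energy is negative.* Give $(i,b)$ the label $b$. By (12), the energy of this labeling is
$$\sum_im_ih_it_i+\sum_{i\text{ even},\,j\text{ odd}}w_{ij}\operatorname{sign}(i-j)(t_i-t_j)-\kappa\sum_{i\text{ even},\,j\text{ odd}}\operatorname{sign}(i-j)A_{ij}.$$
The first two sums cancel by the definition of $h$. By (9), the remaining term is at most $-2q\kappa=-1/6$. Together with (10), this gives an error of at least $1/(84q)$.

For $d>2$, carry out the same construction with fields $(h_i,0,\dots,0)$, and give $(i,b)$ the label $(b,0,\dots,0)$. The other coordinates add only nonnegative terms to the energy of a rounding, so the same bound holds. ∎
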